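\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qs}{q_\star}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Critical Norm for Score Errors in Heavy-Tailed\\
Diffusion Samplers Is $L^{\alpha/(\alpha-1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

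\begin{abstract}
Gaussian diffusion models come with a basic guarantee: a score estimate that is accurate in $L^2$ yields accurate samples, however finely the sampler is discretized. L\'evy--It\^o models replace the Gaussian noise by heavy-tailed $\alpha$-stable noise, $1<\alpha<2$. The Girsanov argument behind the guarantee is then unavailable, and it has been unclear what accuracy the learned score must have. In this paper, we answer this question for every $L^q$ norm. We show that the $N$-step sampler amplifies an $L^q$ score error by a worst-case factor $N^{(1/q+1/\alpha-1)_+}$, up to logarithms. The critical exponent is therefore $q=\alpha/(\alpha-1)$, which exceeds two. In particular, the Gaussian guarantee is false for stable noise: in logarithmic dimension, the $L^2$ error can vanish at every noise level while the samples escape to infinity. Our upper bound is a total variation convergence theorem, polynomial in the dimension, for an arbitrary target distribution and arbitrary measurable score estimates. It requires no moment, support, or smoothness condition.
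\end{abstract}

\section{Introduction}

Generative modeling asks for new samples from an unknown distribution $\mu$ on $\R^d$. Diffusion models reduce this task to a family of regression problems. Given $X\sim\mu$ and an independent noise vector $\xi$, one learns the \emph{denoiser}
\begin{equation}\label{eq:denoiser}
m_\sigma(y):=\E[X\mid X+\sigma\xi=y]
\end{equation}
at noise levels $\sigma_0>\dots>\sigma_N$. Up to an affine change, this is the same as learning the score. Write $p_k$ for the law of $X+\sigma_k\xi$, and $\hat m_k$ for the estimate of $m_k:=m_{\sigma_k}$. Samples are produced by a recursion of the form
\begin{equation}\label{eq:sampler}
Y_{k+1}=(1-\lambda)Y_k+\lambda\,\hat m_k(Y_k)+\beta\sigma_k\,\xi_{k+1},
\qquad Y_0=\sigma_0\xi_0,
\end{equation}
where the $\xi_k$ are independent copies of $\xi$ and $\lambda,\beta>0$ are determined by the step size \cite{ddim}.

Training only sees the laws $p_k$, so it can only control errors averaged under these laws. We measure the \emph{score error} by
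\begin{equation}\label{eq:eps}
\eps_q:=\Big(\frac1N\sum_{k=0}^{N-1}\int\|u_k\|^q\,dp_k\Big)^{1/q},
\qquad u_k:=\frac{\hat m_k-m_k}{\sigma_k},
\end{equation}
with the usual modification for $q=\infty$. Here $\|u_k\|$ is the error in the predicted noise.

For Gaussian $\xi$, the theory developed in \cite{lee,chen,benton,liyan} shows that $q=2$ is enough. With $T=\log(\sigma_0/\sigma_N)$, its conclusion has the form
\begin{equation}\label{eq:gauss}
\TV(\Law(Y_N),p_N)\lesssim \text{initialization error}+\text{discretization error}+\sqrt T\,\eps_2 .
\end{equation}
The last term does not grow with $N$ and involves no regularity of $\hat m_k$. This is the main theoretical justification for least-squares score matching.

To better model imbalanced and heavy-tailed data, Yoon et al.\ \cite{yoon} introduced \emph{L\'evy--It\^o models}, in which $\xi$ is rotationally symmetric $\alpha$-stable with $\alpha\in(1,2)$. The role of the score is taken by the fractional score $(m_\sigma(y)-y)/(\alpha\sigma^\alpha)$. Popov et al.\ \cite{popov} then found a family of reverse stochastic differential equations (SDEs) with exactly the right marginals. In the time scale $\sigma(s)=\sigma_0e^{-s}$, these are
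\begin{equation}\label{eq:sde}
dY_s=(1+\gamma)\big(m_{\sigma(s)}(Y_s)-Y_s\big)\,ds+(\alpha\gamma)^{1/\alpha}\sigma(s)\,d\mathrm{L}^\alpha_s,
\end{equation}
where $\mathrm{L}^\alpha$ is an $\alpha$-stable L\'evy process and $\gamma>0$ sets the amount of fresh noise. The recursion \eqref{eq:sampler} is an exponential integrator for \eqref{eq:sde}. Related discrete-time models were proposed by Shariatian et al.\ \cite{dlpm}.

The proof of \eqref{eq:gauss} does not extend to \eqref{eq:sde}. A stable process is a function of its jumps, so the drift can be read off from a trajectory, and there is no Girsanov theorem for a change of drift. Even the choice of norm is in doubt. As noted in \cite{dlpm}, L\'evy--It\^o models are derived with a squared loss, which may be infinite, and are trained with an $\ell_1$ loss instead.

Two recent works give guarantees for L\'evy-driven models. Ren et al.\ \cite{ren} prove a Kullback--Leibler bound for samplers that learn the jump intensities of the time reversal. In that setting a change of measure is available, unlike in \eqref{eq:sde}. Closest to our work, Hammani and Boyer \cite{hammani} prove a $p$-Wasserstein bound, $1\le p<\alpha$, for an $\alpha$-stable score-based sampler, which separates the early stopping, initialization, score, and discretization errors. To our knowledge, it has remained open whether \eqref{eq:gauss} holds for stable noise and, if it does not, which norm should replace $L^2$.

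We settle both questions for the sampler \eqref{eq:sampler}. Define
\begin{equation}\label{eq:theta}
\qs:=\frac{\alpha}{\alpha-1}>2,\qquad \theta(q):=\Big(\frac1q-\frac1{\qs}\Big)_+ .
\end{equation}
We prove the following.
\begin{itemize}[topsep=0pt,leftmargin=.15in]
\item For every target $\mu$, every measurable estimator, and every $q\in[1,\infty]$, the sampler satisfies a total variation bound in which $\eps_q$ is amplified by at most $N^{\theta(q)}$, up to logarithms and factors that do not depend on $N$ (Theorem~\ref{thm:upper}). The dependence on the dimension is polynomial. For $q\ge\qs$, only a factor $\log^2N$ remains.
\item The exponent $\theta(q)$ cannot be improved, even for a point mass in one dimension (Theorem~\ref{thm:lower}). For $q=2$, the amplification is $T^{1-1/\alpha}N^{1/\alpha-1/2}$ up to constants that do not depend on $d$ (Proposition~\ref{prop:two}). Hence \eqref{eq:gauss} fails for every $\alpha\in(1,2)$.
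\item The failure below $\qs$ is not specific to total variation. In dimension $O(\log N)$, an error that vanishes in $L^q(p_k)$, uniformly in $k$, can send almost all samples to infinity. For bounded data, projecting the denoiser removes the polynomial amplification (Corollary~\ref{cor:clip}).
\end{itemize}

Our proof uses several existing techniques. We compare two stable-driven dynamics by a telescoping sum combined with a regularity estimate for one of them, as Raj et al.\ \cite{raj} did for heavy-tailed SGD, following \cite{cdsx}. Their argument needs dissipative, globally Lipschitz drifts and a pointwise bound on the difference of the drifts. None of these is available here. We obtain a local, multiplicative regularity estimate by combining subordination \cite{zhang,wangwang} with coupling by change of measure \cite{atw}. Tracking densities through a deterministic denoising step and discarding atypical trajectories are ideas from the Gaussian analyses \cite{lwcc,liyan}, and stopping a sampler when it meets large errors goes back to \cite{lee}. Small average score error is known to be insufficient for the probability flow ODE \cite{lwcc}, by an example that rounds to a grid as ours does, and for Langevin dynamics \cite{cao}. The sampler studied here is both stochastic and annealed, and its robustness depends on the exponent $q$.

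\section{Notations and Technical Background}

\textbf{Conventions.}
We fix $\alpha\in(1,2)$ and $\gamma>0$. The letters $C,c$ denote positive constants that depend only on $\alpha$ and $\gamma$ and may change between occurrences. Numbered constants keep their values. We write $a\asymp b$ if $cb\le a\le Cb$, and $p(f):=\int f\,dp$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm. The H\"older conjugate of $q$ is $q'$, so that $\qs'=\alpha$.

\textbf{Total variation.}
For probability measures $p,\tilde p$, we have $\TV(p,\tilde p)=\sup_f\{p(f)-\tilde p(f)\}$, where the supremum is over measurable $f$ with values in $[0,1]$. Pinsker's inequality states that $\TV\le\sqrt{\KL/2}$.

\textbf{Alpha-stable distributions.}
From now on, $\xi$ has characteristic function $\E e^{\mathrm{i}\langle v,\xi\rangle}=e^{-\|v\|^\alpha}$ and density $\rho$. For an independent copy $\xi'$ and $a,b\geq0$, the vector $a\xi+b\xi'$ has the law of $(a^\alpha+b^\alpha)^{1/\alpha}\xi$.

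\textbf{Subordination.}
We can write $\xi=\sqrt A\,G$, where $G$ is a standard Gaussian vector and $A>0$ is independent of $G$, with
\begin{equation}\label{eq:laplace}
\E e^{-vA}=\exp\big(-(2v)^{\alpha/2}\big),\qquad v\ge0 .
\end{equation}
A sum of $M$ independent copies of $A$ has the law of $M^{2/\alpha}A$. We use the following classical facts about the density $\nu$ of $A$ (see \cite[Chapter 2]{zolotarev}). It is smooth, positive, and unimodal on $(0,\infty)$, it tends to zero at $0$, and it has a convergent expansion $\nu(a)=\sum_{j\ge1}\nu_ja^{-1-j\alpha/2}$ with $\nu_1>0$.

\textbf{Posteriors.}
The conditional law of $X$ given $X+\sigma_k\xi=y$ is
\[
\pi_{k,y}(dx)\propto\rho\big((y-x)/\sigma_k\big)\,\mu(dx).
\]
The function $\|z\|\rho(z)$ is bounded (Lemma~\ref{lem:stable}). Thus $\pi_{k,y}$ has a finite mean $m_k(y)$ for every $y$, even if $\mu$ has no moments. This is how we interpret \eqref{eq:denoiser}.

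\section{Main Results}

We first state the upper bound and then show that its exponent is optimal. The following calculation explains where $\qs$ comes from. An error made at time $s$ before the end is smoothed by noise of size $s^{1/\alpha}$, so its effect on the output should carry the weight $s^{-1/\alpha}$. This weight belongs to $L^{q'}$ near $s=0$ exactly when $q>\qs$, and it misses by a logarithm at $q=\qs$.

The difficulty is that the sampler evaluates the errors under its own law, whereas \eqref{eq:eps} controls them under $p_k$. We handle this in three steps. First, we kill the exact sampler with a small, state-dependent probability, so that its law lies \emph{pointwise} below $p_k$. Second, we prove that a small displacement changes the future probabilities of this killed chain by a small \emph{factor}. Third, we give the learned sampler an error budget. Until the budget is spent, its law is essentially below $2p_k$, and this in turn shows that the budget is rarely spent.

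\subsection{Assumptions}

The target $\mu$ is an arbitrary probability measure on $\R^d$, and the estimators $\hat m_k:\R^d\to\R^d$ are arbitrary measurable maps. Our only assumption specifies the schedule. It is in force throughout.

\begin{assumption}\label{as:schedule}
We have $T:=\log(\sigma_{\max}/\sigma_{\min})\ge1$, $N\ge\max\{2,T\}$, and, with $h:=T/N$,
\[
\sigma_k=\sigma_{\max}e^{-kh},\qquad
\lambda=1-e^{-(1+\gamma)h},\qquad
(1-\lambda)^\alpha+\beta^\alpha=e^{-\alpha h}.
\]
\end{assumption}

It follows that $\lambda\asymp h$ and $\beta\asymp h^{1/\alpha}$. The last identity says that the retained noise and the fresh noise together have scale $\sigma_{k+1}$. A scale-preserving model is obtained from this one by a deterministic rescaling, which changes neither total variation distances nor errors in the predicted noise.

\subsection{Convergence for General Targets}

We denote the initialization and discretization errors by
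\[
\mathsf{I}:=\E\min\Big\{1,\frac{\|X\|}{\sigma_{\max}}\Big\},
\qquad
\mathsf{D}:=\frac{d^{1+\alpha/2}\,T^\alpha}{N^{\alpha-1}} .
\]

\begin{theorem}\label{thm:upper}
For every $\mu$, all estimators $\hat m_k$, and every $q\in[1,\infty]$,
\begin{equation}\label{eq:upper}
\TV(\Law(Y_N),p_N)\le C\Big[\mathsf{I}+\mathsf{D}
+T(\log N)^2\big(N^{\theta(q)}+d^{1/2+1/\alpha}\big)\,\eps_q\Big].
\end{equation}
If $\Var(X):=\E\|X-\E X\|^2$ is finite, then we also have
\begin{equation}\label{eq:uppervar}
\TV(\Law(Y_N),p_N)\le C\Big[\mathsf{I}
+\frac{1+d^{2/\alpha}\,T\,\Var(X)/\sigma_{\min}^2}{N}
+T(\log N)^2d^{1/2+1/\alpha}N^{\theta(q)}\eps_q\Big].
\end{equation}
The term $\mathsf I$ can be omitted if the sampler is started from $p_0$.
\end{theorem}

The proof is in Appendix~\ref{ap:upper}. For every $\mu$, the term $\mathsf I$ tends to zero as $\sigma_{\max}\to\infty$. The comparison with $p_N$ is the usual early stopping, which is needed because $\mu$ may be singular. The $1$-Wasserstein distance between $p_N$ and $\mu$ is at most $C\sigma_{\min}\sqrt d$, and \eqref{eq:upper} depends on $\sigma_{\min}$ only through the logarithm $T$. The discretization error is at most $\eta$ once $N\geq(d^{1+\alpha/2}T^\alpha/\eta)^{1/(\alpha-1)}$.

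For the squared error, a shorter argument gives a score term with no logarithm and no dependence on the dimension.

\begin{proposition}\label{prop:two}
For every $\mu$ and all estimators $\hat m_k$,
\[
\TV(\Law(Y_N),p_N)\le C\big[\mathsf I+\mathsf D+T^{1-1/\alpha}N^{1/\alpha-1/2}\,\eps_2\big].
\]
\end{proposition}

Thus $L^2$ accuracy does suffice if it is polynomially small in the number of steps. We show next that this requirement is necessary.

\subsection{Insufficiency of $L^q$ Accuracy for $q<\alpha/(\alpha-1)$}

For $\mu=\delta_0$, we have $m_k=0$, and the sampler with exact denoisers satisfies $Y_k\sim p_k$ for all $k$. Any error in the output is then caused by the score alone.

\begin{theorem}\label{thm:lower}
Let $\mu=\delta_0$.

(i) For every $d\ge1$, $q\in[1,\qs]$, and $\eps>0$, there are smooth bounded estimators with $\eps_q\le\eps$ and
\[
\TV(\Law(Y_N),p_N)\ge c\min\big\{1,\;T^{1-1/\alpha}N^{\theta(q)}\eps\big\}.
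\]

(ii) Fix $\sigma_{\max}$ and $\sigma_{\min}$. For all sufficiently large $N$ and every $d>\lceil4\qs\log N\rceil$, there are bounded estimators such that
\[
\max_{k<N}\|u_k\|_{L^q(p_k)}\le C(\log N)^2(T/N)^{\theta(q)}
\qquad\text{for every }q\in[1,\qs),
\]
and yet $\Pp(\|Y_N\|\ge N\sigma_{\min})\ge1-2N^{-1/8}$.
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. Since $\theta(2)=1/\alpha-1/2$, part (i) matches Proposition~\ref{prop:two} up to constants. In part (ii), the estimator first moves a trajectory onto a lattice whose spacing is close to the one-step noise scale $h^{1/\alpha}$. This is cheap in $L^q$ precisely when $q<\qs$. At the next step, the trajectory is likely to lie in a set of very small $p_{k+1}$-measure, where a very large error costs almost nothing.

The two theorems determine the required accuracy exactly on the polynomial scale.

\begin{corollary}\label{cor:critical}
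Fix $d$, $\sigma_{\max}$, $\sigma_{\min}$, $q\in[1,\infty]$, and $a>0$, and start the sampler from $p_0$. The following are equivalent.

(a) For every $\mu$ and every sequence of estimators with $\eps_q\le N^{-a}$, we have $\TV(\Law(Y_N),p_N)\to0$ as $N\to\infty$.

(b) $a>\theta(q)$.

\noindent In particular, (a) holds for all $a>0$ if and only if $q\ge\alpha/(\alpha-1)$.
\end{corollary}

Indeed, (b) implies (a) by \eqref{eq:upper}. If $0<a\le\theta(q)$, then $q<\qs$, and Theorem~\ref{thm:lower}(i) gives estimators for which the distance is at least $c$ for all $N$.

\subsection{Bounded Data and Projected Denoisers}

When the data lie in a known ball, it is natural to project the estimated denoiser onto that ball. Our results show that this step changes the worst-case behavior of the sampler.

\begin{corollary}\label{cor:clip}
Suppose that $\mu$ is supported in a closed ball of radius $R$ and that the estimators have error $\eps_2$. Run \eqref{eq:sampler} with their projections onto this ball. Then
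\[
\TV(\Law(Y_N),p_N)\le C\Big[\mathsf I+\mathsf D
+T(\log N)^2d^{1/2+1/\alpha}\Big(\frac R{\sigma_{\min}}\Big)^{2/\alpha-1}\eps_2^{\,2-2/\alpha}\Big].
\]
\end{corollary}

To see this, note that $m_k$ takes values in the ball. Projection therefore does not increase $\|u_k\|$, and it ensures $\|u_k\|\le2R/\sigma_{\min}$. The projected estimators satisfy $\eps_{\qs}\le(2R/\sigma_{\min})^{1-2/\qs}\eps_2^{2/\qs}$, and we apply \eqref{eq:upper} with $q=\qs$.

\section{Conclusion}

We determined how the L\'evy--It\^o sampler responds to score errors measured under the training distributions. The worst-case amplification of an $L^q$ error has exponent $(1/q+1/\alpha-1)_+$ in the number of steps. The role of $L^2$ in Gaussian diffusion is therefore played by $L^{\alpha/(\alpha-1)}$, and heavier noise calls for control of higher moments of the error. The upper bound also gives total variation convergence for arbitrary targets.

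\textbf{Future Directions:} We do not claim that the discretization rate, the powers of $d$, or the logarithms in Theorem~\ref{thm:upper} are optimal. Our lower bounds use adversarial estimators, and it would be useful to know whether trained networks show the same effect. Another question is how to train for $L^{\qs}$ accuracy when the data are unbounded.

\newpage
\appendix

\section{Background on Sub-Markov Kernels and Gaussian Shifts}

A sub-Markov kernel $Q$ acts on functions by $Qf(y)=\int f(z)\,Q(y,dz)$, where $Q(y,\R^d)\le1$. It preserves order and maps $[0,1]$-valued functions to $[0,1]$-valued functions. The missing mass is the probability of being killed. For two sequences of kernels, with empty products equal to the identity,
\begin{equation}\label{eq:telescope}
\hat Q_0\cdots\hat Q_{n-1}-Q_0\cdots Q_{n-1}
=\sum_{k=0}^{n-1}\hat Q_0\cdots\hat Q_{k-1}(\hat Q_k-Q_k)Q_{k+1}\cdots Q_{n-1}.
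\end{equation}

Let $G=(G_1,\dots,G_n)$ consist of independent standard Gaussian vectors. Let $\phi_i$ be a measurable function of $G_1,\dots,G_{i-1}$, and suppose that $\sum_i\|\phi_i\|^2\le\Theta^2$ for a constant $\Theta$. Successive changes of variables show that, for $F\geq0$,
\[
\E\Big[F(G+\phi)\,e^{-\sum_i\langle\phi_i,G_i\rangle-\frac12\sum_i\|\phi_i\|^2}\Big]=\E F(G).
\]
The exponential martingale bound gives $\Pp(\sum_i\langle\phi_i,G_i\rangle>\sqrt{2L}\,\Theta)\le e^{-L}$ for $L>0$. Splitting on this event, we obtain, for $F$ with values in $[0,1]$,
\begin{equation}\label{eq:shift}
\E F(G+\phi)\le e^{\sqrt{2L}\,\Theta+\Theta^2/2}\,\E F(G)+e^{-L}.
\end{equation}

\section{Proofs of Main Results}

We begin with notation that is also used in Appendix~\ref{ap:lemmas}. Let $\Lambda\asymp d^{1/\alpha}$ be the constant of Lemma~\ref{lem:stable}, and set
\[
D:=\Lambda\sqrt d\asymp d^{1/2+1/\alpha},\qquad
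t:=\frac{\lambda}{1-\lambda}\asymp h,\qquad
\Phi_k(y):=(1-\lambda)y+\lambda m_k(y).
\]
The sampler then reads $Y_{k+1}=\Phi_k(Y_k)+\lambda\sigma_ku_k(Y_k)+\beta\sigma_k\xi_{k+1}$.

Let $\psi(a):=a^2$ for $0\le a\le1$ and $\psi(a):=2a-1$ for $a>1$. This function is convex and increasing, and $\psi(a)\le\min\{a^2,2a\}$. Define
\begin{align*}
W_k(y)&:=\frac{\Lambda}{\sigma_k}\int\|y-x\|\,\pi_{k,y}(dx),\\
R_k(y)&:=D+\min\{W_k(y),1/h\}^{1/\alpha},\\
\Psi_k(y)&:=\iint\psi\Big(\frac{t\Lambda\|x-x'\|}{\sigma_k}\Big)\,\pi_{k,y}(dx)\,\pi_{k,y}(dx').
\end{align*}
The \emph{killed exact sampler} has the kernels
\[
Q_kf(y):=\chi_k(y)\,\E f\big(\Phi_k(y)+\beta\sigma_k\xi\big),
\qquad \chi_k:=(1-100\Psi_k)_+ .
\]

By Lemma~\ref{lem:stable}(ii), Pinsker's inequality, and convexity, $\TV(\Law(\sigma_0\xi),p_0)\le C\mathsf I$. Markov kernels do not increase total variation. In the next two proofs we may therefore assume that $Y_0\sim p_0$ and omit $\mathsf I$. We will also use the bound
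\begin{equation}\label{eq:sumpsi}
\sum_{k<N}p_k(\Psi_k)\le CN(hD)^\alpha\le C\,\mathsf D,
\end{equation}
which follows from Lemma~\ref{lem:posterior}(iv).

\subsection{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}

\begin{proof}
Since $\eps_{\qs}\le\eps_q$ for $q\ge\qs$, we may assume that $q\le\qs$, that is, $q'\ge\alpha$. Set $\theta:=\theta(q)=1/\alpha-1/q'$, $L:=3\log N$, and $a_j:=j^{-1/\alpha}$ for $1\le j\le N$. Then
\begin{equation}\label{eq:anorm}
\|a\|_{\ell^{q'}}\le\|a\|_{\ell^\alpha}\le(1+\log N)^{1/\alpha}\le L.
\end{equation}

\emph{Step 1: Comparison with the killed exact sampler.}
Let $\ell_{k,n}$ and $C_0$ be as in Lemma~\ref{lem:harnack}. For $k<n\le N$, define the functions
\[
c_{k,n}:=\lambda\|u_k\|\,\ell_{k,n}=a_{n-k}v_k+b_k,\qquad
v_k:=C_0L\lambda h^{-1/\alpha}\|u_k\|,\qquad
b_k:=C_0L\lambda R_k\|u_k\|.
\]
Fix $n$ and a measurable $f:\R^d\to[0,1]$. Consider the sub-Markov kernels
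\[
\hat Q_kf(y):=\chi_k(y)\,(1-c_{k,n}(y))_+\,
\E f\big(\Phi_k(y)+\lambda\sigma_ku_k(y)+\beta\sigma_k\xi\big).
\]
Lemma~\ref{lem:harnack} with $w=\lambda u_k(y)$ gives $(\hat Q_k-Q_k)Q_{k+1}\cdots Q_{n-1}f\le4N^{-3}$ pointwise. Lemma~\ref{lem:domination} gives $p_0(Q_0\cdots Q_{n-1}f)\le p_n(f)$. Integrating \eqref{eq:telescope} against $p_0$, we obtain
\begin{equation}\label{eq:weighted}
\E[H_nf(Y_n)]\le p_n(f)+\frac4{N^2},
\qquad
H_n:=\prod_{k<n}\chi_k(Y_k)\,(1-c_{k,n}(Y_k))_+ .
\end{equation}
All factors of $H_n$ lie in $[0,1]$, so
\begin{equation}\label{eq:H}
1-H_n\le\sum_{k<n}\big(100\Psi_k+b_k+a_{n-k}v_k\big)(Y_k).
\end{equation}

\emph{Step 2: The error budget.}
The weights $a_{n-k}$ depend on the terminal time $n$. To control all terminal times together, let
\[
\kappa_k:=100\Psi_k+b_k+a_{N-k}v_k+(4Lv_k)^q,\qquad
B_n:=\sum_{k<n}\kappa_k(Y_k).
\]
On the event $\{B_n\le1/4\}$, H\"older's inequality and \eqref{eq:anorm} give
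\[
\sum_{k<n}a_{n-k}v_k(Y_k)\le L\Big(\sum_{k<n}v_k(Y_k)^q\Big)^{1/q}\le\tfrac14B_n^{1/q}\le\tfrac14 .
\]
The remaining terms in \eqref{eq:H} sum to at most $B_n$. Hence $H_n\ge1/2$ on this event. Applying \eqref{eq:weighted} with $f=\min\{\kappa_n,1\}$, we get
\[
\E\min\{B_N,\tfrac14\}
\le\sum_{n<N}\E\big[\one_{\{B_n\le1/4\}}\min\{\kappa_n(Y_n),1\}\big]
\le2\sum_{n<N}p_n(\kappa_n)+\frac8N .
\]
By \eqref{eq:H}, we also have $1-H_N\le\min\{B_N,1\}\le4\min\{B_N,1/4\}$. Finally, $\E f(Y_N)\le\E[H_Nf(Y_N)]+\E[1-H_N]$ for $0\le f\le1$. One more use of \eqref{eq:weighted} yields
\begin{equation}\label{eq:master}
\TV(\Law(Y_N),p_N)\le8\sum_{k<N}p_k(\kappa_k)+\frac{36}N .
\end{equation}
All errors are now averaged under the laws $p_k$.

\emph{Step 3: The terms with $v_k$.}
By \eqref{eq:eps},
\[
\mathcal E:=L\Big(\sum_{k<N}p_k(v_k^q)\Big)^{1/q}
\le CL^2h^{1-1/\alpha}N^{1/q}\eps_q
=CL^2T^{1-1/\alpha}N^\theta\eps_q .
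\]
We may assume that $4\mathcal E\le1$, since otherwise both claimed bounds are trivial for large $C$. H\"older's and Jensen's inequalities and \eqref{eq:anorm} then give
\begin{equation}\label{eq:vterms}
\sum_{k<N}p_k\big(a_{N-k}v_k+(4Lv_k)^q\big)\le\mathcal E+(4\mathcal E)^q\le5\mathcal E .
\end{equation}

\emph{Step 4: The terms with $b_k$.}
Let $U:=\min\{W_k,1/h\}$ and $J:=D^\alpha h^{\alpha-1}$. Integrating the tail bound of Lemma~\ref{lem:posterior}(iv), and using $1/h\le N$ and $D\geq1$, we find $p_k(U^\alpha)\le CLD^\alpha$. If $q'\le\alpha^2$, then
\[
\|U^{1/\alpha}\|_{L^{q'}(p_k)}\le p_k(U^\alpha)^{1/\alpha^2}\le CLD.
\]
If $\alpha^2<q'<\infty$, then $U^{q'/\alpha}\le h^{\alpha-q'/\alpha}U^\alpha$, and so
\[
\|U^{1/\alpha}\|_{L^{q'}(p_k)}\le(CLJ)^{1/q'}h^{-\theta}\le CLJ^{1/q'}N^\theta .
\]
The last bound also holds for $q'=\infty$, because $U\le1/h$. Therefore H\"older's inequality gives
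\begin{equation}\label{eq:bterms}
\sum_{k<N}p_k(b_k)\le CLT\eps_q\max_k\|R_k\|_{L^{q'}(p_k)}
\le CL^2T\big(D+J^{1/q'}N^\theta\big)\eps_q .
\end{equation}

\emph{Step 5: Conclusion.}
To prove \eqref{eq:upper}, we may assume that $J\le1$, because $\mathsf D\asymp TJ\ge J$. We insert \eqref{eq:sumpsi}, \eqref{eq:vterms}, and \eqref{eq:bterms} into \eqref{eq:master} and use $1/N\le\mathsf D$.

To prove \eqref{eq:uppervar}, we use $J^{1/q'}\le D^{\alpha/q'}\le D$ instead. We also replace \eqref{eq:sumpsi} by the following consequence of Lemma~\ref{lem:posterior}(iv):
\[
\sum_{k<N}p_k(\Psi_k)\le Ch^2\Lambda^2\Var(X)\sum_{k<N}\sigma_k^{-2}
\le Ch\Lambda^2\Var(X)/\sigma_{\min}^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}
Let $P$ and $\hat P$ be the path laws of the exact and the learned sampler. Both start from $p_0$, and at step $k$ both are sent to an absorbing cemetery state with probability $1-\chi_k(Y_k)$. By Lemma~\ref{lem:domination}, the law of $Y_k$ under $P$, restricted to survival, is at most $p_k$. By \eqref{eq:sumpsi}, the probability of being killed under $P$ is therefore at most $C\mathsf D$. The chain rule and Lemma~\ref{lem:stable}(ii) give
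\[
\KL(P\,\|\,\hat P)\le C\frac{\lambda^2}{\beta^2}\sum_{k<N}p_k(\|u_k\|^2)
\le CT^{2-2/\alpha}N^{2/\alpha-1}\eps_2^2 .
\]
Under $P$, the surviving law of $Y_N$ lies below $p_N$ and has mass at least $1-C\mathsf D$. Hence, for every Borel set $E\subset\R^d$, the learned sampler without killing satisfies
\[
\Pp(Y_N\in E)\ge\hat P(Y_N\in E)\ge P(Y_N\in E)-\TV(P,\hat P)
\ge p_N(E)-C\mathsf D-\TV(P,\hat P).
\]
The claim follows from Pinsker's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

\begin{proof}
We write $y^{(i)}$ for the $i$-th coordinate of $y$ and $e_i$ for the $i$-th basis vector.

(i) Let $\delta\in(0,1]$ and $s:=\beta\sigma_{N-1}$. Take $\hat m_k=0$ for $k<N-1$, and
\[
\hat m_{N-1}(y):=\frac{\delta s}{\lambda}\sin\Big(\frac{(1-\lambda)y^{(1)}}{s}\Big)e_1 .
\]
Then
\[
\eps_q\le N^{-1/q}\,\delta\beta/\lambda\le\frac{C\delta}{T^{1-1/\alpha}N^{\theta(q)}} .
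\]
The variable $U:=(1-\lambda)Y_{N-1}^{(1)}/s$ is symmetric $\alpha$-stable with scale $(1-\lambda)/\beta\ge e^{-1-\gamma}$. Thus $\E\sin^2U=(1-\E\cos2U)/2\ge c$. We have $Y_N^{(1)}/s=U+\delta\sin U+\xi_N^{(1)}$, and Taylor's theorem gives
\[
\E\cos\big(Y_N^{(1)}/s\big)=e^{-1}\,\E\cos(U+\delta\sin U)
\le e^{-1}\Big(\E\cos U-\frac\delta2\,\E\sin^2U\Big).
\]
The same test function has mean $e^{-1}\E\cos U$ under $p_N$. So the total variation distance is at least $c\delta$. It remains to take $\delta=\min\{1,T^{1-1/\alpha}N^{\theta(q)}\eps/C\}$.

(ii) \emph{Construction.}
Let $d_0:=\lceil4\qs\log N\rceil$, and write $\bar y$ for the first $d_0$ coordinates of $y$. The vector $\bar\xi$ is rotationally symmetric $\alpha$-stable in $\R^{d_0}$. By Lemma~\ref{lem:stable}(i), there is $b\asymp\beta\sqrt{d_0}$ with $\Pp(\beta\|\bar\xi\|\le b)\ge1/2$.

Set $\delta:=h\log N$, which lies in $[1/N,1)$ for large $N$. Set $\varpi:=2eb\,\delta^{-1/d_0}$, so that $2eb<\varpi\le2e^2b$. For $U\in[0,\varpi)^{d_0}$, let $\mathcal C(U,a)$ be the union of the closed cubes of half-width $a$ centered at the points of $U+\varpi\mathbb Z^{d_0}$. The sets $\mathcal C(U,eb)$ and $\mathcal C(U,b)$ occupy fractions $\delta$ and $\delta e^{-d_0}$ of each lattice cell.

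Let $n_0:=\lfloor1/(2h)\rfloor$, and split the last $2n_0$ steps into consecutive pairs $(k,k+1)$. Each pair has its own shift $U_k$, to be chosen below. The estimators vanish except in the following two cases.
\begin{itemize}[topsep=0pt]
\item If $(1-\lambda)\bar y/\sigma_k$ lies in the cube of $\mathcal C(U_k,eb)$ with center $z$, then $\lambda\hat m_k(y):=(\sigma_kz-(1-\lambda)\bar y,\,0)$. This moves the first $d_0$ coordinates to $\sigma_kz$ before the noise is added.
\item If $\bar y/\sigma_k\in\mathcal C(U_k,b)$, then $\lambda\hat m_{k+1}(y):=N^2\sigma_{k+1}e_d$. We call this a kick.
\end{itemize}

\emph{Size of the errors.}
Consider $(1-\lambda)\bar y/\sigma_k$ under $p_k$, and $\bar y/\sigma_k$ under $p_{k+1}$. By Lemma~\ref{lem:stable}(iii), their log-densities are $Cd_0^{1/\alpha}$-Lipschitz. A lattice cell has diameter at most $Cd_0\beta$, and $d_0^{1+1/\alpha}\beta\to0$. For large $N$, both densities thus vary by a factor of at most $2$ on each cell. Consequently, for any shifts and any $q\in[1,\qs)$,
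\begin{align*}
\|u_k\|_{L^q(p_k)}&\le(2\delta)^{1/q}\,\frac{eb\sqrt{d_0}}{\lambda}\le C(\log N)^2h^{\theta(q)},\\
\|u_{k+1}\|_{L^q(p_{k+1})}&\le(2\delta e^{-d_0})^{1/q}\,\frac{N^2}{\lambda}\le\frac CN\le Ch^{\theta(q)}.
\end{align*}

\emph{Effect on the output.}
Draw the shifts uniformly, independently of each other and of the noise. Condition on everything that precedes the pair $(k,k+1)$. The first case occurs with probability $\delta$. If it does, then $\bar Y_{k+1}/\sigma_k=z+\beta\bar\xi_{k+1}$, and a kick follows with probability at least $1/2$. Since $n_0\ge1/(4h)$ for large $N$, the probability that there is no kick is at most $(1-\delta/2)^{n_0}\le N^{-1/8}$. By averaging, the same bound holds for some deterministic choice of the shifts, which we fix.

The coordinate $Y_N^{(d)}$ is the sum of a variable with the law of $\sigma_{\min}\xi^{(d)}$ and the contributions of the kicks. Each kick contributes at least $(1-\lambda)^{2n_0}N^2\sigma_{\min}\ge e^{-1-\gamma}N^2\sigma_{\min}$. Also, $\Pp(\xi^{(d)}<-N)\le CN^{-\alpha}$. For large $N$, it follows that $Y_N^{(d)}\ge N\sigma_{\min}$ with probability at least $1-2N^{-1/8}$.
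\end{proof}

\section{Technical Lemmas}\label{ap:lemmas}

The first lemma collects properties of the stable law, with explicit dependence on the dimension.

\begin{lemma}\label{lem:stable}
(i) We have $\Pp(A\le1/(2L))\le e^{-L}$ for $L\ge1$, and $\Pp(\|\xi\|>s)\le C(\sqrt d/s)^\alpha$ for $s>0$.

(ii) For $w,w'\in\R^d$, we have $\KL(\Law(\xi+w)\,\|\,\Law(\xi+w'))\le C\|w-w'\|^2$.

(iii) The functions $\rho(z)$ and $\|z\|\rho(z)$ are bounded. There is $\Lambda\in[d^{1/\alpha},Cd^{1/\alpha}]$ such that, for all $z$,
\[
\|\nabla\log\rho(z)\|\le\Lambda,\qquad
\nabla^2\log\rho(z)\succeq-\Lambda^2I,\qquad
|\langle z,\nabla\log\rho(z)\rangle|\le Cd .
\]
\end{lemma}

\begin{proof}
(i) Markov's inequality and \eqref{eq:laplace} with $v=2L^2$ give $\Pp(A\le1/(2L))\le e^{L-(2L)^\alpha}\le e^{-L}$. Moreover, $\Pp(A>a)\le C\,\E[1-e^{-A/a}]\le Ca^{-\alpha/2}$. Conditioning on $G$, we get $\Pp(\|\xi\|>s)\le Cs^{-\alpha}\E\|G\|^\alpha\le C(\sqrt d/s)^\alpha$.

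(ii) Integrating \eqref{eq:laplace} against $v^{s-1}/\Gamma(s)$ yields
\begin{equation}\label{eq:negmom}
\E A^{-s}=\frac{2^{1-s}\,\Gamma(2s/\alpha)}{\alpha\,\Gamma(s)},\qquad s>0.
\end{equation}
By joint convexity, the divergence is at most $\frac12\E[A^{-1}]\,\|w-w'\|^2$.

(iii) We have $\rho(z)=\E[(2\pi A)^{-d/2}e^{-\|z\|^2/(2A)}]$. Thus $\rho(z)\le\E A^{-d/2}$ and $\|z\|\rho(z)\le\E A^{(1-d)/2}$, and both bounds are finite. Let $\E_z$ denote expectation when $A$ has a density proportional to $\varphi(a):=a^{-d/2}e^{-\|z\|^2/(2a)}\nu(a)$. Differentiation gives
\[
\nabla\log\rho(z)=-z\,\E_z[A^{-1}],\qquad
\nabla^2\log\rho(z)=-\E_z[A^{-1}]\,I+\Var_z(A^{-1})\,zz^\top .
\]
It therefore suffices to prove that
\begin{equation}\label{eq:twobounds}
\E_z[A^{-1}]\le Cd^{2/\alpha-1},\qquad \|z\|^2\,\E_z[A^{-1}]\le Cd,
\end{equation}
since the product of the two left-hand sides is $\|\nabla\log\rho(z)\|^2$.

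The derivative of $\E_z[A^{-1}]$ with respect to $\|z\|^2$ is $-\frac12\Var_z(A^{-1})\le0$. By \eqref{eq:negmom},
\[
\E_z[A^{-1}]\le\E_0[A^{-1}]=\frac{\Gamma((d+2)/\alpha)}{d\,\Gamma(d/\alpha)}\le Cd^{2/\alpha-1}.
\]
For the second bound, consider the continuous function $a\nu'(a)/\nu(a)$. It is nonnegative near $0$ by unimodality, and it tends to $-1-\alpha/2$ at infinity by the series for $\nu$. Hence it is at least $-C$, and
\[
(a\varphi(a))'\ge\Big(1-\frac d2-C+\frac{\|z\|^2}{2a}\Big)\varphi(a).
\]
For $z\ne0$, the function $a\varphi(a)$ vanishes at $0$ and at infinity. Integrating over $(0,\infty)$ gives the second bound in \eqref{eq:twobounds}.
\end{proof}

The next lemma describes the local regularity of the exact denoiser. Define
\[
V_k(y):=\frac{\Lambda}{\sigma_k}\iint\|x-x'\|\,\pi_{k,y}(dx)\,\pi_{k,y}(dx').
\]

\begin{lemma}\label{lem:posterior}
(i) The map $m_k$ is continuously differentiable, with
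\[
\nabla m_k(y)=\frac1{\sigma_k}\int(x-m_k(y))\,
\nabla\log\rho\Big(\frac{y-x}{\sigma_k}\Big)^{\!\top}\pi_{k,y}(dx).
\]
Moreover, $\|\nabla m_k\|_*\le V_k\le2W_k$, $\ \psi(tV_k)\le\Psi_k\le4tW_k$, and $\|m_k(y)-y\|\le\sigma_kW_k(y)/\Lambda$.

(ii) We have $V_k(y')\le e^{4\Lambda\|y-y'\|/\sigma_k}V_k(y)$. The same inequality holds for $\Psi_k$.

(iii) If $0\le(j-k)h\le1/d$ and $\|y'-y\|\le\sigma_k/\Lambda$, then $W_j(y')\le C(W_k(y)+1)$.

(iv) We have $p_k(\{W_k>s\})\le C(D/s)^\alpha$ for $s>0$, and
\[
p_k(\Psi_k)\le C\min\big\{(hD)^\alpha,\;h^2\Lambda^2\Var(X)/\sigma_k^2\big\}.
\]
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:stable}(iii) justifies differentiation under the integral sign. The inequalities follow from $\|vw^\top\|_*=\|v\|\|w\|$, Jensen's inequality, the triangle inequality, and $\psi(a)\le2a$.

(ii) Since $\log\rho$ is $\Lambda$-Lipschitz, we have $d\pi_{k,y'}/d\pi_{k,y}\le e^{2\Lambda\|y-y'\|/\sigma_k}$. We apply this in both integration variables.

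(iii) We change first the point and then the scale. By the first and third bounds in Lemma~\ref{lem:stable}(iii), for every $x$,
\[
\Big|\log\rho\Big(\frac{y'-x}{\sigma_j}\Big)-\log\rho\Big(\frac{y-x}{\sigma_k}\Big)\Big|
\le1+Cd(j-k)h\le C .
\]
Thus $d\pi_{j,y'}/d\pi_{k,y}\le C$. The claim follows from $\|y'-x\|\le\|y-x\|+\sigma_k/\Lambda$ and $\sigma_k\le e\sigma_j$.

(iv) Let $Y=X+\sigma_k\xi$, so that $W_k(Y)=\E[\Lambda\|\xi\|\mid Y]$. Markov's and Jensen's inequalities, Lemma~\ref{lem:stable}(i), and $\alpha>1$ give
\[
\Pp(W_k(Y)>s)\le\frac2s\,\E\big(\Lambda\|\xi\|-s/2\big)_+\le C(D/s)^\alpha .
\]
Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put $Z:=t\Lambda\|X-X'\|/\sigma_k$. Both $(Y-X)/\sigma_k$ and $(Y-X')/\sigma_k$ have density $\rho$, so $\Pp(Z>a)\le C(hD/a)^\alpha$. As $1<\alpha<2$,
\[
p_k(\Psi_k)=\E\psi(Z)\le C(hD)^\alpha\int_0^\infty\min\{a,1\}\,a^{-\alpha}\,da\le C(hD)^\alpha .
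\]
Finally, $\psi(Z)\le Z^2$ and $\E\|X-X'\|^2\le2\Var(X)$.
\end{proof}

We now prove that the killed exact sampler stays below the laws $p_k$. The stable density is not log-concave, and $\Phi_k$ need not be injective. We deal with this by assigning disjoint parts of $\mu$ to the different preimages of a point.

\begin{lemma}\label{lem:domination}
For every measurable $f\ge0$, we have $p_k(Q_kf)\le p_{k+1}(f)$.
\end{lemma}

\begin{proof}
By rescaling, we may take $\sigma_k=1$. We drop the index $k$, and write $p$ and $\tilde p$ for the densities of $X+\xi$ and $X+(1-\lambda)\xi$. By Assumption~\ref{as:schedule}, adding independent noise $\beta\xi'$ turns $\tilde p$ into $p_{k+1}$. It therefore suffices to show that the image of $\chi(y)p(y)\,dy$ under $\Phi$ is at most $\tilde p(z)\,dz$.

The function $\chi$ vanishes outside the open set $\mathcal G:=\{\Psi<1/100\}$. On $\mathcal G$, Lemma~\ref{lem:posterior}(i) gives $tV\le\sqrt\Psi<1/10$. For $y\in\mathcal G$, let
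\[
\mathcal B(y):=\{x:\ t\Lambda\|x-m(y)\|<1/8\}.
\]

\emph{Step 1: One preimage.}
Fix $y\in\mathcal G$. For $x\in\R^d$, put $\Delta:=x-m(y)$ and $a:=t\Lambda\|\Delta\|$. Note that $(\Phi(y)-x)/(1-\lambda)=y-x-t\Delta$. We claim that
\begin{equation}\label{eq:pointwise}
\one_{\{a<1/8\}}\frac{\rho(y-x-t\Delta)}{\rho(y-x)}
\ge1-t\langle\nabla\log\rho(y-x),\Delta\rangle-72\,\psi(a).
\end{equation}
For $a<1/8$, this follows from $\nabla^2\log\rho\succeq-\Lambda^2I$ and $e^s\ge1+s$. For $a\ge1/8$, the right-hand side is at most $1+a-72\psi(a)\le0$.

Let $\zeta:=t\operatorname{tr}\nabla m(y)$, so that $|\zeta|\le\sqrt{\Psi(y)}<1/10$. We integrate \eqref{eq:pointwise} against $\pi_y$. The formula for $\nabla m$ and Jensen's inequality $\int\psi(a)\,d\pi_y\le\Psi(y)$ give
\begin{equation}\label{eq:local}
\int_{\mathcal B(y)}\rho\Big(\frac{\Phi(y)-x}{1-\lambda}\Big)\mu(dx)
\ge p(y)\big(1-\zeta-72\Psi(y)\big).
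\end{equation}

The absolute values of the eigenvalues of a matrix $M$ sum to at most $\|M\|_*$. Expanding the determinant, we get $|\det(I+M)-1-\operatorname{tr}M|\le e^{\|M\|_*}-1-\|M\|_*\le\|M\|_*^2$ whenever $\|M\|_*\le1$. Since $\nabla\Phi=(1-\lambda)(I+t\nabla m)$, it follows that
\begin{equation}\label{eq:det}
\det\nabla\Phi(y)\ge(1-\lambda)^d\big(1+\zeta-\Psi(y)\big)>0 .
\end{equation}
The right-hand sides of \eqref{eq:local} and \eqref{eq:det} are positive, and their first-order terms cancel in the product:
\[
(1-\zeta-72\Psi)(1+\zeta-\Psi)\ge1-\zeta^2-73(1+|\zeta|)\Psi\ge1-100\Psi=\chi .
\]
We conclude that
\begin{equation}\label{eq:onepre}
\frac{\chi(y)p(y)}{\det\nabla\Phi(y)}
\le(1-\lambda)^{-d}\int_{\mathcal B(y)}\rho\Big(\frac{\Phi(y)-x}{1-\lambda}\Big)\mu(dx).
\end{equation}

\emph{Step 2: Several preimages.}
Suppose that $y\ne y'$ lie in $\mathcal G$ and $\Phi(y)=\Phi(y')$. Then $\|y-y'\|=t\|m(y)-m(y')\|$. If $\|y-y'\|\le1/(4\Lambda)$, then Lemma~\ref{lem:posterior}(i)--(ii) gives $t\|\nabla m\|\le e/10<1$ on the segment between the two points, which is a contradiction. Hence $t\Lambda\|m(y)-m(y')\|>1/4$, and $\mathcal B(y)$ and $\mathcal B(y')$ are disjoint.

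By \eqref{eq:det}, $\Phi$ is a local diffeomorphism on $\mathcal G$. By the area formula, the image measure has density
\[
z\mapsto\sum_{y\in\mathcal G:\ \Phi(y)=z}\frac{\chi(y)p(y)}{\det\nabla\Phi(y)}.
\]
By \eqref{eq:onepre} and disjointness, this sum is at most $(1-\lambda)^{-d}\int\rho\big(\frac{z-x}{1-\lambda}\big)\mu(dx)=\tilde p(z)$.
\end{proof}

The last lemma is the multiplicative regularity estimate. It is the source of the weight $((n-k)h)^{-1/\alpha}$, and hence of the exponent $\qs$.

\begin{lemma}\label{lem:harnack}
There is a constant $C_0$ with the following property. Let $L\ge1$, let $0\le k<n\le N$, and let $f:\R^d\to[0,1]$ be measurable. Define
\[
g(z):=\E\big[(Q_{k+1}\cdots Q_{n-1}f)(z+\beta\sigma_k\xi)\big],\qquad
\ell_{k,n}(y):=C_0L\big[((n-k)h)^{-1/\alpha}+R_k(y)\big].
\]
Then, for all $y,w\in\R^d$,
\[
\big(1-\ell_{k,n}(y)\|w\|\big)_+\,g\big(\Phi_k(y)+\sigma_kw\big)\le g\big(\Phi_k(y)\big)+4e^{-L}.
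\]
\end{lemma}

\begin{proof}
We rescale so that $\sigma_k=1$, and write $\ell:=\ell_{k,n}(y)$ and $z_0:=\Phi_k(y)$. We may assume that $\ell\|w\|<1$. We will choose small constants $c_1,c_2\in(0,1]$, and then a large constant $C_0$. Set
\[
K:=W_k(y)+d,\qquad
M:=\min\Big\{n-k,\ \max\Big\{1,\Big\lfloor\frac{c_1}{Kh}\Big\rfloor\Big\}\Big\},\qquad
r:=\frac{c_2}{\sqrt L}\min\Big\{(Mh)^{1/\alpha},\frac1D\Big\}.
\]
We have $(Mh)^{-1/\alpha}\le((n-k)h)^{-1/\alpha}+\min\{1/h,2K/c_1\}^{1/\alpha}$ and $d^{1/\alpha}\le\Lambda\le D$. Hence, for some $C_1$ that depends only on $c_1$ and $c_2$,
\begin{equation}\label{eq:rell}
\Lambda\le\sqrt L/r\le(C_1/C_0)\,\ell .
\end{equation}
In particular, $\|w\|\le1/(8\Lambda)$ if $C_0\ge8C_1$.

\emph{Step 1: Stopping when enough variance has arrived.}
Let $\sqrt{A_i}\,G_i$, $1\le i\le M$, be independent copies of $\xi$. Put
\[
s_i:=\beta\sigma_{k+i-1}\sqrt{A_i},\qquad
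S_i:=\beta^2(A_1+\dots+A_i),\qquad S_0:=0.
\]
Let $\tau$ be the first $i\le M$ with $S_i\ge r^2$, and let $\tau:=M$ if there is none. For a starting point $z$, define $Z_1:=z+s_1G_1$ and $Z_{i+1}:=\Phi_{k+i}(Z_i)+s_{i+1}G_{i+1}$. The process
\[
\Big(\prod_{j=1}^{i-1}\chi_{k+j}(Z_j)\Big)\,(Q_{k+i}\cdots Q_{n-1}f)(Z_i),\qquad 1\le i\le M,
\]
is a $[0,1]$-valued martingale with mean $g(z)$. Denote its value at $i=\tau$ by $F(z,G)$, suppressing the dependence on the $A_i$. Optional stopping gives $g(z)=\E F(z,G)$.

The variable $S_M$ has the law of $\beta^2M^{2/\alpha}A$, and $\beta\asymp h^{1/\alpha}$. For small $c_2$, Lemma~\ref{lem:stable}(i) therefore gives
\begin{equation}\label{eq:enough}
\Pp(S_M<r^2)\le e^{-L}.
\end{equation}
Until the end of the proof, we condition on values of $A_1,\dots,A_M$ with $S_M\ge r^2$. Then $\tau$ is deterministic, and $S_{\tau-1}<r^2\le S_\tau$.

\emph{Step 2: Localization.}
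Let $\mathcal B$ be the closed ball with center $y$ and radius $1/\Lambda$. If $\tau\ge2$, then $M\geq2$, so $Mh\le c_1/K\le1/d$. Lemma~\ref{lem:posterior}(iii) then gives $hW_{k+i}\le ChK\le Cc_1/M$ on $\mathcal B$ for $0\le i<\tau$. By Lemma~\ref{lem:posterior}(i), we can fix $c_1$ so small that, for these $i$ and all $x\in\mathcal B$,
\begin{equation}\label{eq:ball}
\|\Phi_{k+i}(x)-x\|\le\frac1{8\Lambda M},\qquad
\|\nabla\Phi_{k+i}(x)\|\le2^{1/M},\qquad
\Psi_{k+i}(x)\le\frac1{200M}.
\end{equation}
If $\tau=1$, these bounds will not be needed. In both cases, $e^{-1}\le\sigma_{k+i}\le1$ for $0\le i<\tau$.

Let $Z'$ be the chain started from $z_0+w$ and driven by $G$. Consider the event
\[
\Omega:=\Big\{\Big\|\sum_{j\le i}s_jG_j\Big\|\le r\big(\sqrt d+\sqrt{2L}\big)\ \text{ for all }i<\tau\Big\}.
\]
Since $\sum_{j<\tau}s_j^2<r^2$, L\'evy's maximal inequality and Gaussian concentration give $\Pp(\Omega^c)\le2e^{-L}$. For $c_2\le1/24$, we have $r(\sqrt d+\sqrt{2L})\le3c_2/\Lambda\le1/(8\Lambda)$. The difference $Z_i'-y$ is the sum of $w$, the accumulated noise, and $i$ drift increments. By \eqref{eq:ball} and induction,
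\begin{equation}\label{eq:stay}
\|Z_i'-y\|\le\frac3{8\Lambda}\qquad\text{on }\Omega,\text{ for }1\le i<\tau .
\end{equation}

\emph{Step 3: Coupling.}
Let $\omega_i:=(1-S_i/r^2)_+$. Then $\omega_0=1$, $\omega_{\tau-1}>0$, and $\omega_\tau=0$. We construct a chain $Z$ started from $z_0$ and driven by $G+\phi$, where the shifts are defined recursively by
\[
\Delta_1:=w,\qquad
\Delta_{i+1}:=\Phi_{k+i}(Z_i')-\Phi_{k+i}(Z_i),\qquad
\phi_i:=\frac{\omega_{i-1}-\omega_i}{\omega_{i-1}}\,\frac{\Delta_i}{s_i}\,
\one_{\{\|\Delta_i\|\le2\omega_{i-1}\|w\|\}} .
\]
Each $\phi_i$, $i\le\tau$, depends only on $G_1,\dots,G_{i-1}$. We have $0\le\omega_{i-1}-\omega_i\le\beta^2A_i/r^2\le e^2s_i^2/r^2$. Therefore, on the whole probability space,
\[
\sum_{i\le\tau}\|\phi_i\|^2\le\frac{4e^2\|w\|^2}{r^2}\sum_{i\le\tau}(\omega_{i-1}-\omega_i)=\Theta^2,
\qquad\Theta:=\frac{2e\|w\|}{r}.
\]

We claim that $\|\Delta_i\|\le2^{(i-1)/M}\omega_{i-1}\|w\|$ on $\Omega$ for all $i\le\tau$. This holds for $i=1$. If it holds for $i$, then the indicator in $\phi_i$ equals one, and
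\[
Z_i'-Z_i=\Delta_i-s_i\phi_i=\frac{\omega_i}{\omega_{i-1}}\Delta_i .
\]
In particular, $\|Z_i'-Z_i\|\le2\|w\|\le1/(4\Lambda)$. If $i<\tau$, both points lie in the convex set $\mathcal B$ by \eqref{eq:stay}, and \eqref{eq:ball} gives the claim for $i+1$. Since $\omega_\tau=0$, it follows that $Z_\tau'=Z_\tau$ on $\Omega$.

\emph{Step 4: Comparing the weights.}
On $\Omega$ and for $1\le i<\tau$, Lemma~\ref{lem:posterior}(ii) and \eqref{eq:ball} give
\[
|\Psi_{k+i}(Z_i')-\Psi_{k+i}(Z_i)|\le\frac{8e\Lambda\|w\|}{200M},
\qquad \chi_{k+i}(Z_i)\ge\frac12 .
\]
Hence $\chi_{k+i}(Z_i')\le(1+8e\Lambda\|w\|/M)\,\chi_{k+i}(Z_i)$. As the endpoints agree, we get
\[
F(z_0+w,G)\le e^{8e\Lambda\|w\|}F(z_0,G+\phi)\qquad\text{on }\Omega .
\]
By \eqref{eq:rell} and $\ell\|w\|<1$, we can fix $C_0$ so large that $8e\Lambda\|w\|+\sqrt{2L}\,\Theta+\Theta^2/2\le\ell\|w\|$. Then \eqref{eq:shift} and $\Pp(\Omega^c)\le2e^{-L}$ imply, conditionally on the $A_i$, that
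\[
\E F(z_0+w,G)\le e^{\ell\|w\|}\big(\E F(z_0,G)+3e^{-L}\big).
\]
We now average over the $A_i$ and use \eqref{eq:enough}. This gives $g(z_0+w)\le e^{\ell\|w\|}(g(z_0)+4e^{-L})$. The lemma follows because $1-\ell\|w\|\le e^{-\ell\|w\|}$.
\end{proof}

\end{document}
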